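\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\Hpi}{\mathcal{H}_{\mathrm{pi}}}
\newcommand{\tHpi}{\widetilde{\mathcal{H}}_{\mathrm{pi}}}
\newcommand{\tHiv}{\widetilde{\mathcal{H}}_{\mathrm{pi+iv}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\tsigma}{\tilde{\sigma}}
\newcommand{\hs}{h_\star}
\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

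\title{A Short Proof that Data Augmentation\\ Keeps Causal Bounds Valid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation (DA) by a symmetry of the causal function can narrow the bounds returned by partial identification (PI). \citet{akbar2026} showed that, under a partial-$r^2$ sensitivity model, DA keeps these bounds valid, and even repairs bounds that miss the target by no more than an explicit threshold. We give a short, self-contained proof with the same hypotheses and the same threshold. It works with \emph{prediction risk} in place of confounding bias. A centered function belongs to the identified set exactly when its risk is at most a fixed multiple of the best risk. DA leaves the risk of the causal function unchanged, and cannot lower the best risk. The membership test itself takes one Cauchy--Schwarz inequality and one Gaussian law. It also yields the accompanying guarantees on sharpness, informativeness and robustness.
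\end{abstract}

\section{Introduction}
Under hidden confounding, observational data determine a causal function only up to a set of candidates. PI computes this set from assumptions on the confounder, a common one being a cap on partial $r^2$ values \citep{cinelli2020,chernozhukov2021}. A smaller set is more useful, but only as long as it contains the truth. Any device for shrinking it therefore needs a validity theorem.

\citet{akbar2026} propose one such device: randomly transform the treatment by a known symmetry of the causal function, then run PI as usual. Their Theorem~1 is the validity guarantee on which the method rests. Its proof, the only one we know of, describes the sets before and after DA as two balls with different centers and norms. It then locates the target in the second ball through an identity for how much confounding bias DA removes.

\paragraph{Contributions.}
We reprove this theorem without tracking how the bias changes (\S\ref{sec:main}). We follow the prediction risk of the target, which does not change at all. We also derive the identified set from its definition, with a single Cauchy--Schwarz inequality in place of the original analysis of conditional variances. The complete proof consists of \S\ref{app:valid} and \S\ref{app:test}. It uses no result of \citet{akbar2026}, and only elementary facts about conditional expectations and Gaussian pairs. Their Proposition~2 and Theorems~2 and~3 follow from the same lemma.

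\section{Preliminaries}
The setting is that of \citet{akbar2026}. Outcomes and noise variables are square-integrable, and $\norm{A}^2\coloneqq\E[A^2]$.

\subsection{Causal model and data symmetries}
A treatment $X$, an outcome $Y$ and covariates $Z$ are generated under a law $p$ by
\begin{equation}\label{eq:sem}
Y=\hs(X)+U+\xi,\qquad \E[U]=\E[\xi]=0,\qquad \xi\indep(U,X,Z),
\end{equation}
where $U$ and $\xi$ are hidden. The outcome is normalized so that $\E_p[Y]=0$. DA draws a transformation $T$ from a family $\sT$, independently of all these variables, and replaces $X$ by $\tX\coloneqq TX$. The target $\hs$ is \emph{$(\delta,\sT)$-invariant} if $|\hs(\tau x)-\hs(x)|\le\delta$ for every $x$ and every $\tau\in\sT$. It is \emph{$\sT$-invariant} if this holds with $\delta=0$.

\subsection{Hypotheses and prediction risk}
\begin{assumption}[hypothesis class]\label{asm:class}
The class $\sH\subseteq L_2(X)\cap L_2(\tX)$ is stable under adding constants. Write $\sH_X\coloneqq\{h\in\sH:\E[h(X)]=0\}$, and likewise $\sH_{\tX}$. Each result says which of the following it needs.
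\begin{itemize}
\item[(a)] $\sH$ contains $\hs$ and the regression functions of $Y$ on $X$, of $Y$ on $\tX$, and of $\hs(X)$ on $\tX$.
\item[(b)] $p_X\ll p_{\tX}$.
\item[(c)] $\sH$ is a vector space, $\dim\sH_X=k<\infty$, and $\norm{h(X)}>0$ for every nonzero $h\in\sH_X$.
\end{itemize}
\end{assumption}

The \emph{risk} of $h$ is $R(h)\coloneqq\E_p[(Y-h(X))^2]$. Let $m\in\sH$ be the regression function of $Y$ on $X$ under (a), or the least-squares fit under (c), and put $\sigma^2\coloneqq R(m)$. In both cases,
\begin{equation}\label{eq:normal}
\E_p\big[(Y-m(X))\,v(X)\big]=0\qquad\text{for all }v\in\operatorname{span}\sH .
\end{equation}
Taking $v=1$ shows that $m\in\sH_X$. Taking $v=h-m$ gives
\begin{equation}\label{eq:pyth}
R(h)=\sigma^2+\norm{h(X)-m(X)}^2\qquad\text{for all }h\in\sH,
\end{equation}
so $\sigma^2$ is the best risk in $\sH$. A tilde marks the same object built from $\tX$, as in $\tR,\tm,\tsigma$. We take $\sigma>0$, so that $\rho\coloneqq\tsigma^2/\sigma^2$ is defined.

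\subsection{Partial identification}
Let $r^2_{A\sim B|C}\coloneqq1-\E[\Var(A\mid B,C)]/\E[\Var(A\mid C)]$, read as $0$ if the denominator vanishes.

\begin{assumption}[partial-$r^2$ model]\label{asm:model}
Fix budgets $\gamma_x\in[0,1)$ and $\gamma_y\in[0,1]$. A \emph{certificate} for $h\in\sH$ is a law $q$ of $(U,\xi,X,Y,Z)$ that satisfies \eqref{eq:sem} with $h$ in place of $\hs$, together with
\[
r^2_{U\sim X}\le\gamma_x,\qquad r^2_{U\sim Y|X}\le\gamma_y,\qquad
\E_q\big[(v(X)+cY)^2\big]=\E_p\big[(v(X)+cY)^2\big]
\]
for all $v\in\operatorname{span}\sH$ and $c\in\R$. The \emph{identified set} $\Hpi$ consists of the $h\in\sH$ that have a certificate. The post-DA set $\tHpi$ is defined from $p_{\tX YZ}$ in the same way, with the same budgets.
\end{assumption}

Put $\kappa\coloneqq\gamma_x/(1-\gamma_x)$, and call $\gamma\coloneqq\kappa\gamma_y$ the \emph{effective budget}.\footnote{If $\gamma_x=1$, the first constraint is void and the convention is $\gamma=\infty$. The law built in \S\ref{app:test} then certifies every centered hypothesis, so Lemma~\ref{lem:test} and the validity conclusions below still hold.}
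The error of a hypothesis is $E(h)\coloneqq\norm{h(X)-\hs(X)}^2$. A set of hypotheses is \emph{valid} if it contains $\hs$, and \emph{$\epsilon$-valid} if the infimum of $E$ over it is at most $\epsilon$. The bounds at a query $x$ are $\Hpi(x)\coloneqq\{h(x):h\in\Hpi\}$.

\section{A Risk Test for the Identified Set}\label{sec:main}
Although a certificate involves hidden variables, its existence can be read off from the mean and the risk of the hypothesis.

\begin{lemma}[risk test]\label{lem:test}
Under Asm.~\ref{asm:model} and either Asm.~\ref{asm:class}a or \ref{asm:class}c,
\[
\Hpi=\big\{h\in\sH_X: R(h)\le(1+\gamma)\sigma^2\big\},\qquad
\tHpi=\big\{h\in\sH_{\tX}: \tR(h)\le(1+\gamma)\tsigma^2\big\}.
\]
\end{lemma}

By \eqref{eq:pyth}, these are the balls of \citet[Lem.~2]{akbar2026}, who also pass to the risk form in their numerical program (P2). This form suits a validity proof because the centers $m$ and $\tm$, which differ, do not appear in it.

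\paragraph{Validity.}
For an invariant target, $Y-\hs(\tX)$ and $Y-\hs(X)$ are the same random variable. So $\hs$ takes both tests with the same risk, while DA multiplies the permitted risk by $\rho\ge1$. This already shows that validity is preserved. Converting the extra room into a distance gives the main theorem.

\begin{theorem}[validity after DA; {\citealp[Thm.~1]{akbar2026}}]\label{thm:valid}
Suppose that Asms.~\ref{asm:class}a and \ref{asm:model} hold and that $\hs$ is $\sT$-invariant. If $\Hpi$ is $\epsilon$-valid for some
\[
\epsilon\le\sigma^2\big(\sqrt{\rho-1+\gamma\rho}-\sqrt{\gamma}\big)^2,
\]
then $\hs\in\tHpi$.
\end{theorem}

The class $\sH$ may be nonlinear and infinite-dimensional, and $\sT$ need not be a group. Table~\ref{tab:compare} compares the two proofs, counting the lemmas on which each depends.

\begin{table}[t]
\centering\small
\caption{What each proof of Theorem~\ref{thm:valid} uses.}\label{tab:compare}
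\begin{tabular}{@{}p{0.19\textwidth}p{0.46\textwidth}p{0.28\textwidth}@{}}
\toprule
Step & \citet{akbar2026} & This note\\
\midrule
Effect of DA & Bias-attenuation identity, from variance decompositions of $\sigma^2$ and $\tsigma^2$ in the hidden variables, and contraction along $U$--$X$--$\tX$ (their Lem.~1C) & $\tR(\hs)=R(\hs)$ and $\tsigma\ge\sigma$\\[3pt]
Outer bound on the identified set & Splitting $\E_q[U\mid X]$ along $\operatorname{span}\sH$, a linear prediction bound at each $x$, and Jensen's inequality (their Lem.~2) & One Cauchy--Schwarz inequality\\[3pt]
Certificates & Gaussian variances tuned to each $h$, and a separate degenerate case (their Lem.~2) & One Gaussian noise law for all $h$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[re-calibration]
The extra room can instead be spent on a smaller budget. If $\hs\in\Hpi$ in the setting of Theorem~\ref{thm:valid}, then $\tsigma^2\le\tR(\hs)=R(\hs)\le(1+\gamma)\tsigma^2/\rho$. By Lemma~\ref{lem:test}, the post-DA set is valid already at the effective budget $(1+\gamma)/\rho-1\ge0$. This is smaller by $1-1/\rho$ than the budget $\gamma/\rho$ suggested by \citet{akbar2026}. The resulting squared radius, $\sigma^2(1+\gamma-\rho)$, is the one that their Proposition~3 finds for an explicit invariance constraint under a compact group.
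\end{remark}

\paragraph{Sharpness and informativeness.}
Under Asms.~\ref{asm:class}b--c, let $e=(e_1,\dots,e_k)^\top$ be an $L_2(\tX)$-orthonormal basis of $\sH_{\tX}$, and set\footnote{\citet{akbar2026} write $\E[|e(X)|^2]$ as $\operatorname{tr}(\mathcal K)+D^2_{\mathcal B}$. Their first term is $\sum_i\Var(e_i(X))$, and their second is $\sup_{|\theta|\le1}(\E[\theta^\top e(X)])^2=|\E[e(X)]|^2$, so the two definitions of $\Omega$ agree.}
\[
\Omega\coloneqq\frac{\rho}{k}\,\E\big[|e(X)|^2\big].
\]
For a set of hypotheses, $|\cdot|$ is its $k$-dimensional volume in $L_2(X)$, and $\overline E$ is the mean of $E$ over a uniform draw from it. For an interval, $|\cdot|$ is its length, and $\overline E_x$ is the mean of $(y-\hs(x))^2$ over a uniform draw $y$ from it.

\begin{theorem}[size and average error after DA; {\citealp[Prop.~2 and Thm.~2]{akbar2026}}]\label{thm:size}
Suppose that Asms.~\ref{asm:class}b--c and \ref{asm:model} hold, and put $f(d)\coloneqq E(m)-E(\tm)+\frac{\sigma^2\gamma k}{d+2}(1-\Omega)$. Then
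\[
\overline E(\Hpi)-\overline E(\tHpi)=f(k),\qquad
\E\big[\overline E_X(\Hpi(X))-\overline E_X(\tHpi(X))\big]=f(1).
\]
If $\gamma>0$, so that the following ratios are defined, then also
\[
\bigg(\frac{|\tHpi|}{|\Hpi|}\bigg)^{2/k}\le\frac{\E[|\tHpi(X)|^2]}{\E[|\Hpi(X)|^2]}=\Omega .
\]
\end{theorem}

Both error identities come from one variance computation at a fixed query. No shift operator or Riesz representer is needed.

\paragraph{Robustness.}
When the symmetry is only approximate, a smoothed version of $\hs$ passes the test. This remains so with a leaky instrument $\tZ\in\{Z,(Z,T)\}$. For a leak budget $\gamma_z$, the post-DA set and the true leak are
\[
\tHiv\coloneqq\big\{h\in\tHpi:\Var\big(\E_p[Y-h(\tX)\mid\tZ]\big)\le\tsigma^2\gamma_z\big\},\qquad
\gamma_z^\star\coloneqq\norm{\E_p[U+\xi\mid Z]}^2/\sigma^2 .
\]

\begin{theorem}[padded validity after DA; {\citealp[Thm.~3]{akbar2026}}]\label{thm:robust}
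Suppose that Asms.~\ref{asm:class}a--b and \ref{asm:model} hold, and that $\hs\in\Hpi$ is $(\delta,\sT)$-invariant. Then $\hs(x)\in\tHpi(x)+[-\delta,\delta]$ for $p_X$-a.e.\ $x$. If $\delta\le\tsigma\sqrt{\gamma_z}-\sigma\sqrt{\gamma_z^\star}$, the same holds for $\tHiv$.
\end{theorem}

For this last result we keep the original surrogate argument. The saving is confined to the lemma that it calls.

\section{Discussion}
\textbf{Limitations.}
All statements concern population quantities. As in the original model, a certificate has to reproduce second moments only. The Gaussian law of \S\ref{app:test} would not in general do for a model that matches the whole distribution of $(X,Y)$.

\textbf{Broader applicability.}
The proof of Theorem~\ref{thm:valid} uses Asm.~\ref{asm:class}a only to obtain \eqref{eq:normal}, $\hs\in\sH$ and $\rho\ge1$. It therefore also covers any class that satisfies Asm.~\ref{asm:class}c and contains $\hs$, even if it misses the regression functions, provided the observable inequality $\rho\ge1$ holds.

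\textbf{Related work.}
The three theorems, the ball form of Lemma~\ref{lem:test} and the use of Gaussian certificates for it are due to \citet{akbar2026}. They build on the analysis of DA as an intervention by \citet{akbar2025}. Bias bounds with the factor $\gamma_x\gamma_y/(1-\gamma_x)$ come from the omitted-variable literature \citep{hosman2010,cinelli2020,freidling2023}. In particular, \citet{chernozhukov2021} bound the bias by Cauchy--Schwarz and show attainability for Gaussian residuals. Our use of that inequality is a conditional form of the classical fact that a correlation is at most the corresponding correlation ratio \citep{renyi1959}. Sets of predictors with near-optimal risk are known as Rashomon sets \citep{fisher2019}, and the range of an estimate over such a set as a tethered hacking interval \citep{coker2018}. What this note adds is the comparison of the two identified sets through the unchanged risk of the target, and the shorter derivations of Lemma~\ref{lem:test} and Theorem~\ref{thm:size}.

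\textbf{Conclusion.}
Under the partial-$r^2$ model, a valid set is one for which the causal function predicts nearly as well as the best predictor. Augmenting by a true symmetry can only narrow the gap between the two.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:valid}---Validity after DA}\label{app:valid}
\begin{proof}
We (i) check that $\rho\ge1$, and (ii) apply the post-DA test to $\hs$.

\paragraph{Best risk.}
As $T$ is independent of $(X,Y)$, Asm.~\ref{asm:class}a gives $m(X)=\E[Y\mid X,T]$. This predicts $Y$ at least as well as any function of $(X,T)$, including $\tm(\tX)$. Hence $\rho\ge1$, and the hypothesis on $\epsilon$ reads $\sigma\sqrt\gamma+\sqrt\epsilon\le\sigma\sqrt{\rho-1+\gamma\rho}$.

\paragraph{Risk of the target.}
By Lemma~\ref{lem:test} and \eqref{eq:pyth}, all of $\Hpi$ lies within $\sigma\sqrt\gamma$ of $m$ in $L_2(X)$. By assumption, $\hs$ lies within $\sqrt\epsilon$ of $\Hpi$. Therefore
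\begin{align*}
\tR(\hs)=R(\hs)&=\sigma^2+\norm{\hs(X)-m(X)}^2 \tag{Invariance; Eq.~\ref{eq:pyth}.}\\
&\le\sigma^2+(\sigma\sqrt\gamma+\sqrt\epsilon)^2 \tag{Triangle inequality.}\\
&\le\sigma^2(\rho+\gamma\rho)=(1+\gamma)\tsigma^2. \tag{Hypothesis on $\epsilon$.}
\end{align*}
Also $\hs\in\sH$ and $\E[\hs(\tX)]=\E[\hs(X)]=\E[Y]=0$. Lemma~\ref{lem:test} gives $\hs\in\tHpi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}---Size and average error after DA}
\begin{proof}
We (i) write the post-DA set in coordinates, and (ii) read off each quantity. The baseline values are the special case $\tX=X$, in which $\rho=\Omega=1$.

\paragraph{Coordinates.}
Both $\sH_X$ and $\sH_{\tX}$ have codimension one in $\sH$, so $\dim\sH_{\tX}=k$. If $h\in\sH$ and $h(\tX)=0$ a.s., then $h(X)=0$ a.s.\ by Asm.~\ref{asm:class}b, and so $h=0$ by Asm.~\ref{asm:class}c. Thus the basis $e$ exists. Lemma~\ref{lem:test} and the post-DA form of \eqref{eq:pyth} give
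\[
\tHpi=\big\{\tm+\tsigma\sqrt\gamma\,\theta^\top e:|\theta|\le1\big\},\qquad
\tHpi(x)=\tm(x)+\tsigma\sqrt\gamma\,|e(x)|\cdot[-1,1].
\]

\paragraph{Average errors.}
A uniform point of the unit ball in $\R^d$ has mean zero and covariance $I/(d+2)$. So the value at $x$ of a uniform draw from the set ($d=k$), and a uniform draw from the interval ($d=1$), each have mean $\tm(x)$ and variance $\tsigma^2\gamma|e(x)|^2/(d+2)$. Adding the squared bias $(\tm(x)-\hs(x))^2$ and averaging over $x\sim p_X$ gives
\[
E(\tm)+\frac{\sigma^2\gamma k}{d+2}\,\Omega .
\]
Subtracting this from its baseline value leaves $f(d)$.

\paragraph{Width and volume.}
The mean squared width is $4\tsigma^2\gamma\,\E[|e(X)|^2]=4\sigma^2\gamma k\,\Omega$, which is $\Omega$ times its baseline value. Let $G\coloneqq\E[e(X)e(X)^\top]$ be the Gram matrix of $e$ in $L_2(X)$. The volume of $\tHpi$ is $(\tsigma\sqrt\gamma)^k\sqrt{\det G}$ times that of the unit ball. By AM--GM on the eigenvalues of $G$,
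\[
\big(|\tHpi|/|\Hpi|\big)^{2/k}=\rho\,(\det G)^{1/k}\le\rho\operatorname{tr}(G)/k=\Omega.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}---Padded validity after DA}
\begin{proof}
Following \citet{akbar2026}, take $h_\dagger\in\sH_{\tX}$ with $h_\dagger(\tX)=\E[\hs(X)\mid\tX]$. Conditioning $|\hs(X)-\hs(\tX)|\le\delta$ on $\tX$ shows that $|h_\dagger-\hs|\le\delta$ holds $p_{\tX}$-a.e., and hence $p_X$-a.e. It is thus enough to show that $h_\dagger$ meets (i) the risk test and (ii) the instrument constraint.

\paragraph{Risk test.}
The first step of \S\ref{app:valid} did not use invariance, so $\tsigma\ge\sigma$ and $m(X)=\E[Y\mid X,T]$. The tower rule gives $\tm(\tX)=\E[m(X)\mid\tX]$. Conditional expectation contracts $L_2$, so by \eqref{eq:pyth} and Lemma~\ref{lem:test},
\[
\tR(h_\dagger)-\tsigma^2=\norm[\big]{\E[\hs(X)-m(X)\mid\tX]}^2\le R(\hs)-\sigma^2\le\gamma\sigma^2\le\gamma\tsigma^2 .
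\]

\paragraph{Instrument constraint.}
As $h_\dagger(\tX)$ is the best predictor of $\hs(X)$ from $\tX$, we have $\norm{\hs(X)-h_\dagger(\tX)}\le\norm{\hs(X)-\hs(\tX)}\le\delta$. Independence of $T$ gives $\E[U+\xi\mid\tZ]=\E[U+\xi\mid Z]$. Under the stated condition on $\delta$,
\[
\norm[\big]{\E[Y-h_\dagger(\tX)\mid\tZ]}\le\norm[\big]{\E[U+\xi\mid Z]}+\norm{\hs(X)-h_\dagger(\tX)}\le\sigma\sqrt{\gamma_z^\star}+\delta\le\tsigma\sqrt{\gamma_z}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}---Risk test}\label{app:test}
\begin{proof}
We (i) write the budgets as norm inequalities, (ii) bound the risk of a certified hypothesis, and (iii) certify every hypothesis that passes the test. The only properties of $p$ that we use are $\E_p[Y]=0$ and \eqref{eq:normal}, so the same argument applies to $\tX$.

\paragraph{Budgets.}
Under any law of the form \eqref{eq:sem}, put $B\coloneqq\E[U\mid X]$ and $W\coloneqq U-B$. By Pythagoras, $r^2_{U\sim X}=\norm{B}^2/(\norm{B}^2+\norm{W}^2)$ and $r^2_{U\sim Y|X}=\norm{\E[W\mid X,Y]}^2/\norm{W}^2$. So the two budget constraints say
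\begin{equation}\label{eq:budgets}
\norm{B}^2\le\kappa\norm{W}^2,\qquad \norm{\E[W\mid X,Y]}^2\le\gamma_y\norm{W}^2,
\end{equation}
including when a denominator is zero.

\paragraph{Necessity.}
Let $q$ certify $h$, and compute under $q$. Matching the second moments of $Y-h(X)$ and of $Y-h(X)+1$ gives $R(h)=\norm{Y-h(X)}^2$ and $\E_p[Y-h(X)]=\E_q[U+\xi]=0$. In particular, $h\in\sH_X$.

Put $V\coloneqq Y-\E[Y\mid X]=W+\xi$. Then $\norm{V}\le\norm{Y-m(X)}=\sigma$, the equality again by moment matching. Since $\xi$ is orthogonal to $W$, and $V$ is a function of $(X,Y)$,
\begin{align*}
\norm{W}^2=\E[WV]=\E\big[\E[W\mid X,Y]\,V\big]\le\sqrt{\gamma_y}\,\norm{W}\,\sigma. \tag{Cauchy--Schwarz; Eq.~\ref{eq:budgets}.}
\end{align*}
Thus $\norm{W}^2\le\gamma_y\sigma^2$. The sum $Y-h(X)=B+V$ is orthogonal, so
\[
R(h)=\norm{B}^2+\norm{V}^2\le\kappa\gamma_y\sigma^2+\sigma^2=(1+\gamma)\sigma^2 .
\]

\paragraph{Sufficiency.}
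Let $h\in\sH_X$ have $R(h)\le(1+\gamma)\sigma^2$. Define $q$ by drawing
\[
(X,Z)\sim p_{XZ},\qquad W\sim\mathcal N(0,\gamma_y\sigma^2),\qquad \xi\sim\mathcal N\big(0,(1-\gamma_y)\sigma^2\big)
\]
independently, with zero variances allowed, and setting
\[
V\coloneqq W+\xi,\qquad Y\coloneqq m(X)+V,\qquad U\coloneqq m(X)-h(X)+W .
\]
Then \eqref{eq:sem} holds for $h$, with $B=m(X)-h(X)$ and $U-B=W$.

The moments match. Indeed, under both $p$ and $q$, the variable $X$ has law $p_X$, and $Y-m(X)$ has norm $\sigma$ and is orthogonal to every $v(X)$ with $v\in\operatorname{span}\sH$.

The first inequality in \eqref{eq:budgets} holds because $\norm{B}^2=R(h)-\sigma^2\le\gamma\sigma^2=\kappa\norm{W}^2$. For the second, $(W,V)$ is a centered Gaussian pair independent of $X$, with $\E[WV]=\gamma_y\norm{V}^2$. Hence $\E[W\mid X,Y]=\E[W\mid V]=\gamma_yV$, whose squared norm is $\gamma_y^2\sigma^2=\gamma_y\norm{W}^2$. So $q$ certifies $h$.
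\end{proof}

\end{document}
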